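# Finite-Dimensional Generalized Dual Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Lagrange multipliers are needed to decompose a two-stage stochastic mixed-integer linear program without a duality gap. Generalized dual decomposition (GDD) closes the gap, but its multipliers are arbitrary functions of the first-stage decision. In this paper, we show that for bounded integer matrices and integer right-hand sides, a finite list of functions, fixed in advance, suffices. The list does not depend on the number of scenarios, the costs, the right-hand sides, or the size of the feasible region, and both stages may be mixed-integer. We also determine its length up to a constant factor in the logarithm. For fixed block sizes, with $d\ge2$ first-stage variables, $m$ recourse constraints, and at least $m+2$ recourse variables, the least length is $\exp(\Theta(\omega^m+\log\Delta))$. Here $\omega$ bounds the recourse coefficients and $\Delta$ bounds all constraint coefficients. Under fixed recourse, polynomially many multipliers suffice. Finally, linear plus piecewise constant regularizers on a fixed partition close the gap for integer first stages, but the least number of cells is $\exp(\Theta((\omega^{m-1}\Delta)^d))$.

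## 1. Introduction

We consider the two-stage stochastic program
$$
v^*:=\min_{x\in X}\ \sum_{i=1}^N f_i(x), \tag{SP}
$$
where $X\subseteq\mathbb Z^{d_1}\times\mathbb R^{d-d_1}$ and scenario $i\in[N]$ has the recourse function
$$
f_i(x):=c_i^\top x+\min\big\{q_i^\top y:\ T_ix+W_iy=h_i,\ y\in\mathbb R^n_+,\ y_j\in\mathbb Z\ \ \forall j\in J_i\big\}. \tag{1}
$$
The technology matrix $T_i$ and the recourse matrix $W_i$ have $m$ rows. An infeasible recourse problem has value $+\infty$.

Dual decomposition (DD) gives each scenario a copy of $x$ and prices disagreement among the copies linearly (Carøe and Schultz 1999). It uses $d$ multipliers per scenario and generally leaves a duality gap. Norm penalties can close such gaps (Feizollahi et al. 2017), but they couple the subproblems.

One line of work keeps the subproblems separate by making the prices nonlinear. For binary $x$, Cifuentes et al. (2024) obtain strong duality with $2^d$ multipliers per scenario. In the same setting, Angulo and Dey (2026) prove exponential lower bounds for several specific families of prices. For general integer $x$, pricing every point takes $|X|$ multipliers. Zhang and Jiang (2026) treat mixed-integer $x$ through generalized dual decomposition (GDD), in which the prices, called regularizers, are arbitrary functions. They prove strong duality for this infinite-dimensional dual and approach its value by adaptively refined regularizers.

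A second line of work concerns periodicity in integer programming, starting with Gomory (1969) and Blair and Jeroslow (1982). Cslovjecsek et al. (2024), Eisenbrand and Rothvoss (2025), and Ligthart (2026) show that feasibility sets and value functions become convex on residue classes, and they derive parameterized algorithms. See also Jansen et al. (2026) and Koutecký et al. (2026). This convexity does not by itself make DD exact, because sums of convex functions on a lattice still have duality gaps (Example 1).

This paper asks whether the regularizers of GDD can be confined to one finite-dimensional space, chosen before the scenarios are known, and how large that space must be. Our contributions are the following.

1. We construct such a space for mixed-integer variables in both stages (Theorem 1). Its dimension is at most $\kappa^d\Delta^{O(1)}$, where $\kappa$ is the common denominator of the inverses of the recourse bases. To our knowledge, this is the first exact separable dual for (SP) with mixed-integer $x$ whose number of multipliers per scenario is independent of both $N$ and the size of $X$.
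2. We prove a lower bound of $\sqrt\kappa-1$ for every family of matrices with complete integer recourse (Theorem 2). It applies to regularizers of any form, even those tailored to the instance.
3. We determine the order of the logarithm of the least dimension when all bounded recourse matrices are allowed (Corollary 1).
4. We do the same for the least number of cells of linear plus piecewise constant regularizers (Theorem 3). This number can be exponentially larger than the least dimension.

Section 2 formulates the question and states the upper bound, and Section 3 describes the construction. Section 4 gives the lower bounds, Section 5 treats piecewise constant regularizers, and Section 6 concludes. The proofs are in the Appendix.

**Notation.** We write $[N]:=\{1,\dots,N\}$, $e$ for the all-one vector, and $e_j$ for a unit vector. The largest absolute entry of a vector or matrix is $\|\cdot\|$. A *basis* of an integer matrix $E$ of full row rank is a nonsingular square submatrix that uses all rows. The *denominator* $\kappa(E)$ is the least positive integer such that $\kappa(E)B^{-1}$ is integral for every basis $B$.

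We let $\Lambda(t):=\operatorname{lcm}(1,\dots,t)$. By Chebyshev's estimates, $\log\Lambda(t)$ and $\sum_{p\le t,\ p\text{ prime}}\log p$ are both $\Theta(t)$ for $t\ge2$. Constants in asymptotic statements of results depend only on $d,m,n$.

A function is *$P$-periodic* if it is constant on each coset of $P\mathbb Z^d$. A function $\phi$ with values in $\mathbb R\cup\{+\infty\}$ is *convex on a set $S$* if $\phi(z)\le\sum_l\theta_l\phi(z_l)$ whenever $z=\sum_l\theta_lz_l$ is a convex combination with $z,z_l\in S$. We set $0\cdot\infty=0$.

## 2. A Finite-Dimensional GDD Formulation

Fix $d,m,n$ and integers $2\le\omega\le\Delta$. Let $\mathcal W_\omega$ be the set of matrices $W\in\mathbb Z^{m\times n}$ of rank $m$ with $\|W\|\le\omega$. Fix a nonempty family $\mathcal W\subseteq\mathcal W_\omega$ and put
$$
\kappa:=\operatorname{lcm}\{\kappa(W):W\in\mathcal W\}.
$$

**Assumption 1 (Admissible Instances).**

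1. The set $X=\{x\in\mathbb Z^{d_1}\times\mathbb R^{d-d_1}:Ax\le b\}$ is bounded, $A$ and $b$ are integral, and $\|A\|\le\Delta$.
2. For each $i\in[N]$, we have $W_i\in\mathcal W$, the data $T_i,h_i$ are integral, and $\|T_i\|\le\Delta$.
3. The value $v^*$ is finite.

There is no bound on $N$, the number of rows of $A$, or the magnitudes of $b$ and $h_i$. The costs are arbitrary reals, and $d_1$ and the sets $J_i$ are arbitrary. Condition 3 forces $q_i^\top y\ge0$ on the rational cone $\{y\ge0:W_iy=0\}$. Hence $f_i>-\infty$, and every feasible recourse problem has an optimal solution.

For a linear space $V$ of real functions, we restrict GDD to
$$
\max_{g_1,\dots,g_N\in V}\ \Big\{\sum_{i=1}^N\min_{x\in X}\{f_i(x)+g_i(x)\}:\ \ \sum_{i=1}^Ng_i=0\ \text{ on }X\Big\}. \tag{GDD-$V$}
$$
If $\varphi_1,\dots,\varphi_M$ is a basis of $V$, this is the Lagrangian dual of the nonanticipativity constraints $\varphi_l(x^i)=\varphi_l(x)$. It has $M$ multipliers per scenario, and its value is at most $v^*$.

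**Definition 1 (Exact Space).** The space $V$ is *exact* for an instance if (GDD-$V$) attains the value $v^*$. We let $M(\mathcal W,\Delta)$ be the least dimension of a space of functions on $\mathbb R^d$ that is exact for all admissible instances.

**Example 1 (One Nonlinear Multiplier).** Let $X=\{0,\dots,U\}^2$ and
$$
f_1(x)=|x_1+x_2-h_1|,\qquad f_2(x)=|x_1-x_2-h_2|.
$$
Suppose that $h_1+h_2$ is odd and that the two zero lines cross inside $[0,U]^2$. They cross at the center of a unit square, so $v^*=1$. Each $f_i$ vanishes at the ends of one diagonal of that square, so the DD bound is zero.

Now take $g_1(x)=-g_2(x)=\frac12(-1)^{x_1+x_2-h_1}$. Whenever $g_i(x)=-\frac12$, the integer $f_i(x)$ is odd. Thus $f_i+g_i\ge\frac12$ for both $i$. The single function $(-1)^{x_1+x_2}$ closes the gap for all these choices of $U,h_1,h_2$. $\Box$

Our main result extends this to all admissible instances.

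**Theorem 1 (Strong Duality in Finite Dimension).** There is a constant $C=C(d,m,n)$ such that
$$
M(\mathcal W,\Delta)\ \le\ \kappa^d\Delta^C .
$$

Under fixed recourse, $\mathcal W$ is a single matrix and Cramer's rule gives $\kappa\le(m!\,\omega^m)^{\binom nm}$. The number of multipliers is then polynomial in $\Delta$, even with random technology matrices. The same is true for any family of totally unimodular recourse matrices, since $\kappa=1$.

We use two observations adapted from Zhang and Jiang (2026, Propositions 2 and 3). First, $V$ is exact if it contains functions $u_1,\dots,u_N$ with
$$
u_i\le f_i\quad\forall i\in[N],\qquad\sum_{i=1}^Nu_i\ge v^*\qquad\text{on }X. \tag{2}
$$
Indeed, the functions $g_i:=\frac1N\sum_ju_j-u_i$ sum to zero and satisfy $f_i+g_i\ge v^*/N$.

Second, if $g_1,\dots,g_N$ attain $v^*$, then
$$
\text{each }f_i+g_i\text{ is constant on the set of optimal solutions of (SP).} \tag{3}
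$$
At an optimal solution, the $N$ values $f_i+g_i$ add up to the sum of their minima, so each equals its minimum.

## 3. Constructing the Regularizers

We treat each row $a^\top x\le b_0$ of $Ax\le b$ as an additional scenario. It has zero cost and the constraint $a^\top x+y=b_0$, $y\in\mathbb R_+$, so its recourse function is $0$ on the half-space and $+\infty$ outside. Let $I\supseteq[N]$ index the enlarged collection. Then
$$
\sum_{i\in I}f_i\ge v^*\quad\text{on }\mathbb Z^{d_1}\times\mathbb R^{d-d_1}. \tag{4}
$$
We also fix a compact box $Q\supseteq X$.

### 3.1. Periodic Convexity

The first lemma is a mixed-integer form of the periodic convexity theorem of Ligthart (2026). Its proof follows Ligthart's exchange argument and uses a lemma of Koutecký et al. (2026).

**Lemma 1 (Periodic Convexity).** Let $E$ be an integer matrix of full row rank with $k\le r$ rows and at most $s$ columns. Let $\kappa'$ be a positive multiple of $\kappa(E)$ and $\delta$ a positive integer. Let $Y$ be a product of closed intervals, and let $Z$ be a closed set invariant under translation by $\delta$ times any integer vector. Suppose that
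$$
\phi(h):=\inf\{c^\top z:\ Ez=h,\ z\in Y\cap Z\}
$$
is never $-\infty$. Then $\phi$ is convex on every coset of $2rs\kappa'\delta\,\mathbb Z^k$ in $\mathbb R^k$.

In particular, every $f_i$ with $i\in I$ is convex on every coset of $D\mathbb Z^d$, where
$$
D:=2mn\kappa .
$$

### 3.2. Splitting the Scenarios

Applied to the whole deterministic equivalent, Lemma 1 gives a period that grows with $N$. We avoid this by writing the instance as an average of small reweighted instances, each of which certifies the full lower bound.

**Lemma 2 (Scenario Splitting).** Let $R$ be a union of $k$ cosets of $D\mathbb Z^d$. Suppose that $\sum_{i\in I}f_i\ge v^*$ on the nonempty set $S:=Q\cap R$. Then $e\in\mathbb R^I$ is a convex combination of nonzero vectors $t\ge0$, each of which has at most $k(d+1)2^d+1$ nonzero entries and satisfies
$$
\sum_{i\in I}t_if_i\ge v^*\quad\text{on }S. \tag{5}
$$

For such a vector $t$, let $E_t$ be the matrix of the system $T_ix+W_iy_i=h_i$, taken over the indices with $t_i>0$. Put $\sigma(\nu):=2m\nu(d+n\nu)$.

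**Lemma 3 (Few Scenarios).** Let $R$ be a coset of $\delta\mathbb Z^d$, where $\delta$ is a positive integer, and let $S:=Q\cap R$ be nonempty. Suppose that a nonzero $t\ge0$ has at most $\nu$ nonzero entries and satisfies (5). Let $P$ be a positive multiple of $\sigma(\nu)\kappa(E_t)\delta$. Then there are functions $u_i$, $i\in I$, each the sum of a linear and a $P$-periodic function, such that
$$
u_i\le t_if_i\quad\forall i\in I,\qquad\sum_{i\in I}u_i\ge v^*\qquad\text{on }S.
$$

Different small instances may need different periods. We add the corresponding spaces of functions rather than pass to a common period. This keeps the dependence on $\Delta$ polynomial.

### 3.3. Mixed-Integer Tender

Continuous first-stage variables are handled by interpolation. Reducing such variables to the vertices of an arrangement is an idea of Schultz et al. (1998). We need one arrangement for all instances. Let
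$$
H:=m!\,\omega^{m-1}\Delta,\qquad\Gamma:=\bigcup_{j=1}^{d!H^d}\tfrac1j\mathbb Z^d,
$$
and for $x\in\mathbb R^d$ define the polytope
$$
\Pi(x):=\big\{z:\ \lfloor a^\top x\rfloor\le a^\top z\le\lceil a^\top x\rceil\quad\forall a\in\mathbb Z^d,\ \|a\|\le H\big\}.
$$
By Cramer's rule, its vertices lie in $\Gamma$. For each $x$, fix a convex combination $x=\sum_z\theta_z(x)z$ of these vertices. For $u:\Gamma\to\mathbb R$, define
$$
\tilde u(x):=\sum_z\theta_z(x)u(z).
$$

**Lemma 4 (Interpolation).** For every admissible instance and $x\in X$, we have $\Pi(x)\subseteq X$ and $f_i(x)\ge\sum_z\theta_z(x)f_i(z)$ for all $i\in[N]$.

We can now describe the space in Theorem 1. Put
$$
\nu:=(d+1)2^d+1,\qquad L:=\sigma(\nu)\big((m\nu)!\,\Delta^{m\nu}\big)^{2^{d+n\nu}}.
$$
Consider the functions $u:\Gamma\to\mathbb R$ that, for some $j\in[L]$, are affine on one coset of $jD\mathbb Z^d$ and zero elsewhere. We let $V^*$ be the span of their interpolants $\tilde u$. This space depends only on $d,m,n,\omega,\Delta,\kappa$.

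## 4. Lower Bounds on the Number of Multipliers

A matrix $W$ has *complete integer recourse* if $W\mathbb Z^n_+=\mathbb Z^m$. For every family of such matrices, a power of $\kappa$ in Theorem 1 is unavoidable.

**Theorem 2 (Lower Bound).** Suppose that $d\ge2$, that $\Delta\ge m\omega$, and that every $W\in\mathcal W$ has complete integer recourse. Then there is an admissible instance, with integer variables in both stages, for which every exact space has dimension at least $\sqrt\kappa-1$. Consequently,
$$
\sqrt\kappa-1\ \le\ M(\mathcal W,\Delta)\ \le\ \kappa^d\Delta^C.
$$

The proof uses many scenarios to enforce $x_2\equiv x_1^2\pmod\kappa$, which makes about $\sqrt\kappa$ points of a parabola optimal. Property (3) then forces the regularizers to reproduce that many independent functions. Since a single instance is used, generating the regularizers adaptively does not evade the bound.

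The bound on the technology matrices and the integrality of the right-hand sides are also needed.

**Proposition 1 (Continuous Tender).** If $n\ge m+2$, then $M(\mathcal W_\omega,\Delta)\ge\Delta$. If real right-hand sides $h_i$ are allowed as well, no finite-dimensional space is exact for all instances.

Together, these results determine the growth rate when the recourse matrix is random.

**Corollary 1 (Random Recourse).** For $d\ge2$ and $n\ge m+2$, uniformly over $2\le\omega\le\Delta$,
$$
\log M(\mathcal W_\omega,\Delta)=\Theta(\omega^m+\log\Delta).
$$

The proof encodes large moduli in small matrices, a device used for Graver bases by Klein (2022) and for running times by Jansen et al. (2023).

## 5. Extension to Piecewise Constant Regularizers

Zhang and Jiang (2026) compute with piecewise constant regularizers after a DD warm start. This suggests the form
$$
g_i(x)=\lambda_i^\top x+\sum_{k=1}^K\mu_{ik}\,\mathbb 1(x\in\mathcal P_k). \tag{6}
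$$
Let $K(\omega,\Delta)$ be the least number of cells in a partition $\mathcal P_1,\dots,\mathcal P_K$ of $\mathbb Z^d$ for which the space (6) is exact for every admissible instance with $d_1=d$ and $\mathcal W=\mathcal W_\omega$. The cells may have any shape.

**Theorem 3 (Optimal Partitions).** For $d\ge2$ and $n\ge m+2$, uniformly over $2\le\omega\le\Delta$,
$$
\log K(\omega,\Delta)=\Theta\big((\omega^{m-1}\Delta)^d\big).
$$
The upper bound is achieved by the residue classes of a single modulus. The lower bound also holds for regularizers with a separate affine expression on each cell. No finite partition into sets of the form $\mathbb Z^d\cap(\text{convex set})$ is exact for all these instances.

For fixed $\omega$, a general space therefore needs $\Delta^{\Theta(1)}$ multipliers, while a fixed partition needs $\exp(\Theta(\Delta^d))$ cells. The last statement shows that Voronoi partitions have to depend on the instance, as they do in the algorithm of Zhang and Jiang.

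## 6. Conclusion

This paper showed that GDD has an exact finite-dimensional form for mixed-integer linear models with bounded integer matrices and integer right-hand sides. Under the hypotheses of Theorem 2, the common denominator of the recourse bases determines the number of multipliers, up to a fixed power and a polynomial factor in the coefficient size. We also determined the order of the logarithm of the number of cells needed by piecewise constant regularizers.

These results concern the size of the dual and make no claim about running time. The exponent $C$ in our proof is very large and can probably be reduced. The sharp growth rate for $d=1$ remains open, as does the question of whether the factor $\Delta^C$ can be removed when $x$ is purely integer.

## Appendix A. Proofs

### A.1. Known Results

**Fact A** (Doignon 1973). If finitely many convex subsets of $\mathbb R^d$ have no common point in a given coset of $D\mathbb Z^d$, then some subfamily of at most $2^d$ of them has none.

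**Fact B.** Let $\phi$ be convex on a finite set $S$, let $z\in S$, and let $\alpha\le\phi(z)$ be real. Then there is an affine function $\ell$ with $\ell\le\phi$ on $S$ and $\ell(z)\ge\alpha$.

If $z$ is in the convex hull of the points of $S$ where $\phi$ is finite, this is linear programming duality. Otherwise it follows by strictly separating $z$ from those points.

**Fact C** (Koutecký et al. 2026, Lemma 1, building on Powers and Reznick 2021). Suppose that $\Phi:\mathbb Z^k\to\mathbb R$ satisfies $2\Phi(u)\le\Phi(u-v)+\Phi(u+v)$ for all $u,v\in\mathbb Z^k$. Then $\Phi$ is convex on $2r\mathbb Z^k$ for every integer $r\ge k$.

We recall their argument. By passing to a basic optimal choice of weights, it suffices to consider a simplex with vertices $2rv_l$, $v_l\in\mathbb Z^k$. Subtract an affine function so that $\Phi$ vanishes at these vertices. Among the maximizers of $\Phi$ over the integer points of the simplex, let $u$ be an extreme point of their convex hull. By midpoint convexity, $u$ is not the midpoint of two distinct integer points of the simplex.

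Write $u=\sum_l\beta_lv_l$ with $\beta\ge0$ and $\sum_l\beta_l=2r$. If $\beta_l,\beta_{l'}\ge1$ for distinct indices, then $u\pm(v_l-v_{l'})$ lie in the simplex, a contradiction. Hence some $\beta_l\ge r$, and $2u-2rv_l$ lies in the simplex. This forces $u=2rv_l$, so the maximum is zero, as required.

### A.2. Proof of Lemma 1

After dividing $z$ and $h$ by $\delta$, we may assume that $\delta=1$. Put $\mu:=s\kappa'$.

*Step 1: An exchange.* Suppose that $Ew=2\mu u$ with $w$ real and $u$ integral. We claim that there is an integral $w'$ with $Ew'=\mu u$ such that each $w'_j$ lies between $0$ and $w_j$.

Let $O$ be a closed orthant containing $w$. The point $w/(2\mu)$ lies in the pointed polyhedron $\{v\in O:Ev=u\}$, whose dimension is at most $s-1$. By Carathéodory's theorem,
$$
w=\sum_{l=1}^s2s\theta_l\,(\kappa'v_l)+w_0,
$$
where the $v_l$ are vertices, the $\theta_l$ are convex weights, and $w_0\in O$. Vertices are basic solutions, so each $\kappa'v_l$ is integral.

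Since $\sum_l\lfloor2s\theta_l\rfloor\ge s$, we can choose integers $0\le n_l\le2s\theta_l$ with sum $s$. Put $w':=\sum_ln_l\kappa'v_l$. Then $Ew'=\mu u$, and both $w'$ and $w-w'$ lie in $O$. This proves the claim.

*Step 2: Convexity.* Let $h=\sum_l\theta_lh_l$ be a convex combination with positive weights and $h_l\in h+2r\mu\mathbb Z^k$. We may assume that each $\phi(h_l)$ is finite. Choose any feasible $z_l$ for $h_l$, and let $Y'\subseteq Y$ be the smallest box containing these points. For $t>\|c\|$ and $u\in\mathbb Z^k$, define
$$
\psi_t(z):=c^\top z+t\operatorname{dist}_1(z,Y'),\qquad\Phi_t(u):=\min\{\psi_t(z):z\in Z,\ Ez=h+\mu u\}.
$$
The function $\psi_t$ is separable, convex, and coercive. Each of these problems is feasible, because $z_1\in Z$ and every vector of $\mu\mathbb Z^k$ is the image under $E$ of an integer vector. Hence $\Phi_t$ is finite and its minima are attained.

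Let $z$ and $z'$ be minimizers for $u_0-u$ and $u_0+u$. Apply Step 1 to $w=z'-z$. Both $z+w'$ and $z'-w'$ are feasible for $u_0$, and separable convexity gives
$$
\psi_t(z+w')+\psi_t(z'-w')\le\psi_t(z)+\psi_t(z').
$$
Thus Fact C applies to $\Phi_t$ and yields $\Phi_t(0)\le\sum_l\theta_lc^\top z_l$.

For a minimizer $z(t)$ of $\Phi_t(0)$, the quantity $(t-\|c\|)\operatorname{dist}_1(z(t),Y')$ is therefore bounded independently of $t$. As $t\to\infty$, these minimizers have a limit point $\bar z\in Y'\cap Z$. It satisfies $E\bar z=h$ and $c^\top\bar z\le\sum_l\theta_lc^\top z_l$. Taking the infimum over the $z_l$ completes the proof. $\Box$

### A.3. Proof of Lemma 2

Consider one of the $k$ cosets, $R'$, that meets $Q$, and put $S':=Q\cap R'$. For each $z\in S'$, choose real numbers $\alpha_{iz}\le f_i(z)$ with $\sum_i\alpha_{iz}\ge v^*$. By Lemma 1 and Fact B, there are affine functions $\ell_{iz}\le f_i$ on $S'$ with $\ell_{iz}(z)\ge\alpha_{iz}$. Put $\ell_z:=\sum_i\ell_{iz}$.

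The convex set $\{x\in Q:\ell_z(x)<v^*\}$ excludes $z$. These sets, for $z\in S'$, thus have no common point in $R'$. By Fact A, we can select at most $2^d$ points $z$ so that each $x\in S'$ satisfies $\ell_z(x)\ge v^*$ for some selected $z$.

Make this selection in every coset, and consider the polytope
$$
\mathcal T:=\Big\{t\in\mathbb R^I_+:\ \sum_it_i=|I|,\quad\sum_it_i\ell_{iz}=\ell_z\ \text{ for all selected }z\Big\}.
$$
An identity between affine functions consists of $d+1$ equations. Each vertex of $\mathcal T$ therefore has at most $k(d+1)2^d+1$ nonzero entries. Since $e\in\mathcal T$, it is a convex combination of these vertices.

Finally, let $t\in\mathcal T$ and $x\in S$. For a suitable selected $z$ in the coset of $x$,
$$
\sum_it_if_i(x)\ge\sum_it_i\ell_{iz}(x)=\ell_z(x)\ge v^*.\qquad\Box
$$

### A.4. Proof of Lemma 3

Set $u_i:=0$ if $t_i=0$. Below, $i$ ranges over the support of $t$. For $\xi=(\xi_i)_i$ with $\xi_i\in P\mathbb Z^d$, define
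$$
\phi(\xi):=\min_{x\in S}\sum_it_if_i(x+\xi_i).
$$
Apart from the linear term $\sum_it_ic_i^\top\xi_i$, this is the value of a program with matrix $E_t$ and right-hand side $(h_i-T_i\xi_i)_i$.

The matrix $E_t$ has full row rank, at most $m\nu$ rows, and at most $d+n\nu$ columns. Apply Lemma 1 with $Y$ given by $x\in Q$ and $y_i\ge0$, and with $Z$ given by $x\in R$ and the integrality conditions on the $y_i$. It shows that $\phi$ is convex on its lattice of arguments.

By (5), $\phi(0)\ge v^*$. Fact B gives vectors $\lambda_i$ such that $\phi(\xi)\ge v^*+\sum_i\lambda_i^\top\xi_i$ for the finitely many $\xi$ with all $\xi_i\in S-S$.

Let $R'$ be a coset of $P\mathbb Z^d$ that meets $S$. For any $x,x^i\in R'\cap S$, the choice $\xi_i=x^i-x$ yields
$$
\sum_i\big(t_if_i(x^i)-\lambda_i^\top x^i\big)+\sum_i\lambda_i^\top x\ \ge\ v^*. \tag{7}
$$
On $R'$, let $\mu_i$ have the constant value $\min_{z\in R'\cap S}\{t_if_i(z)-\lambda_i^\top z\}$. On cosets that miss $S$, let $\mu_i:=0$. Put $u_i(x):=\lambda_i^\top x+\mu_i(x)$.

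Then $u_i\le t_if_i$ on $S$, and minimizing (7) over the $x^i$ gives $\sum_iu_i\ge v^*$ on $S$. Since $S$ is finite, both properties persist when the infinite values of $\mu_i$ are replaced by a sufficiently large real number. $\Box$

### A.5. Proof of Lemma 4

The definition of $\Pi(x)$ has the following consequence. Suppose that $a$ and $\beta$ are integral and $\|a\|\le H$. If $x$ satisfies $a^\top x\le\beta$, $a^\top x\ge\beta$, or $a^\top x=\beta$, then every point of $\Pi(x)$ satisfies the same relation. Applying this to the rows of $A$ and to $e_1,\dots,e_{d_1}$ gives $\Pi(x)\subseteq X$.

Now suppose that $f_i(x)<\infty$, and let $y$ be an optimal recourse solution. Fix its integer components and pass to a basic optimal solution of the remaining linear program. The columns of the positive continuous components are then linearly independent. Extend them to a basis $B$ of $W_i$. Every nonbasic component of $y$ is an integer, because it is an integer variable or equals zero.

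For $z\in\Pi(x)$, define $y(z)$ by keeping the nonbasic components of $y$ and solving $T_iz+W_iy(z)=h_i$ for the basic ones. Each basic component has the form
$$
(\beta-a^\top z)/\det B,
$$
where $\beta$ is an integer and $a^\top$ is a row of $\operatorname{adj}(B)T_i$. The entries of $a$ are determinants with $m-1$ columns from $W_i$ and one from $T_i$, so $\|a\|\le H$.

By the first paragraph, each basic component stays nonnegative on $\Pi(x)$. If it is an integer at $x$, then $a^\top x$ is an integer, and the component is constant on $\Pi(x)$. Hence $y(z)$ is feasible at $z$. Since $y(\cdot)$ is affine and $y(x)=y$,
$$
f_i(x)=\sum_z\theta_z(x)\big(c_i^\top z+q_i^\top y(z)\big)\ge\sum_z\theta_z(x)f_i(z).\qquad\Box
$$

### A.6. Proof of Theorem 1

The set $\Gamma$ is a union of at most $(d!H^d)^{d+1}$ cosets of $\mathbb Z^d$. Each splits into $(jD)^d$ cosets of $jD\mathbb Z^d$. Therefore
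$$
\dim V^*\le(d+1)(d!H^d)^{d+1}L^{d+1}D^d\le\kappa^d\Delta^C
$$
for some $C=C(d,m,n)$, where we used $2\le\omega\le\Delta$.

Fix an admissible instance. Let $R\subseteq\Gamma$ be a coset of $D\mathbb Z^d$ that meets $X$. Its points have integral first $d_1$ coordinates, so (4) holds on $R$.

Apply Lemma 2 with $k=1$. Each resulting $t$ has at most $\nu$ nonzero entries. The denominator $\kappa(E_t)$ is at most the absolute product of the nonzero maximal minors of $E_t$, so
$$
j_t:=\sigma(\nu)\kappa(E_t)\le L.
$$
Apply Lemma 3 to each $t$ with $\delta=D$ and $P=j_tD$. Average the resulting functions with the weights that express $e$ in Lemma 2. We obtain functions $u_i$ on $R$ with $u_i\le f_i$ and $\sum_{i\in I}u_i\ge v^*$ on $Q\cap R$.

For $i\in I\setminus[N]$, we have $u_i\le f_i=0$ on $X\cap R$. Dropping these indices leaves $\sum_{i=1}^Nu_i\ge v^*$ on $X\cap R$.

Do this for every such $R$, and put $u_i:=0$ on the other cosets in $\Gamma$. By construction, $\tilde u_i\in V^*$. For $x\in X$, Lemma 4 shows that the vertices of $\Pi(x)$ lie in $X\cap\Gamma$, and hence
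$$
\tilde u_i(x)\le\sum_z\theta_z(x)f_i(z)\le f_i(x),\qquad\sum_{i=1}^N\tilde u_i(x)\ge v^*.
$$
This is (2), so $V^*$ is exact. $\Box$

### A.7. Proof of Theorem 2

We may assume that $\kappa\ge2$. Put $k:=\lfloor\sqrt{\kappa-1}\rfloor$, so that $k^2<\kappa$ and $k\ge\sqrt\kappa-1$. Let
$$
X:=\{0,\dots,k\}\times\{0,\dots,k^2\}\times\{0\}^{d-2},\qquad z_t:=(t,t^2,0,\dots,0)\quad(0\le t\le k).
$$
All scenarios below have $W\in\mathcal W$, $\|T\|\le\Delta$, integer recourse variables, and $q\ge0$. Their recourse functions are finite on $X$. Let $\mathcal C$ be the set of finite sums of such functions on $X$, plus constants. It is a convex cone and contains all linear functions.

*Step 1: The cone $\mathcal C$ contains a function $\psi$ that vanishes at $z_0,\dots,z_k$ and is at least $1$ elsewhere on $X$.*

Take $W\in\mathcal W$ and a basis $B$, and write $W=[B\ \ W']$ after permuting columns. Consider the value function of Gomory's group problem,
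$$
\gamma(h):=\min\{e^\top y':\ y'\in\mathbb Z_+^{n-m},\ h-W'y'\in B\mathbb Z^m\}.
$$
It is a finite function on the group $\mathcal G:=\mathbb Z^m/B\mathbb Z^m$, and it vanishes only at the zero class.

For any integral $T$ and $h$, the function $x\mapsto\gamma(h-Tx)$ belongs to $\mathcal C$. To see this, reduce the columns of $T$ modulo $B\mathbb Z^m$ into $B[0,1)^m$, so that $\|T\|\le m\omega\le\Delta$. Give cost $0$ to basic variables and cost $1$ to nonbasic variables. Finally, add a large integer multiple of $Be$ to $h$. Since $X$ is finite, the basic variables that accompany an optimal $y'$ are then nonnegative for every $x\in X$.

The sum of $\gamma(h-Tx)$ over $h\in\mathcal G$ is constant in $x$. Hence $\mathcal C$ also contains the negative of each of these functions, and so it contains their real linear span.

Expand $\gamma=\sum_\chi\hat\gamma(\chi)\chi$ in the characters of $\mathcal G$. Then
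$$
\frac1{|\mathcal G|}\sum_{h\in\mathcal G}\overline{\chi(h)}\,\gamma(h-Tx)=\hat\gamma(\chi)\,\chi(-Tx).
$$
Suppose that $\hat\gamma(\chi)\ne0$ and that $\chi$ has order $r$. The values of $\chi$ are all the $r$th roots of unity. As $T$ varies, $x\mapsto\chi(-Tx)$ therefore runs through all characters of $(\mathbb Z/r\mathbb Z)^d$. Taking real and imaginary parts shows that $\mathcal C$ contains every real $r$-periodic function.

Let $\mathcal R$ be the set of orders obtained in this way from all $W$ and $B$, and let $\bar r$ be their least common multiple. For each $B$ and each $h\in\mathbb Z^m$, the Fourier expansion gives $\gamma(\bar rh)=\gamma(0)=0$. Thus $\bar rh\in B\mathbb Z^m$. It follows that every $\bar rB^{-1}$ is integral, so $\kappa$ divides $\bar r$. Define
$$
\psi(x):=\sum_{r\in\mathcal R}\mathbb 1\big(x_2\not\equiv x_1^2\ (\mathrm{mod}\ r)\big)\in\mathcal C.
$$
On $X$ we have $|x_2-x_1^2|\le k^2<\bar r$. Hence $\psi(x)=0$ exactly when $x_2=x_1^2$.

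*Step 2: Independent recourse functions with a quadratic sum.*

Fix $W\in\mathcal W$ and a nonzero column $w$, say the first. For $s\in\mathbb Z$, let
$$
\eta(s):=\min\Big\{\sum_{j\ne1}y_j:\ Wy=-sw,\ y\in\mathbb Z^n_+\Big\}.
$$
Then $\eta(s)=0$ for $s\le0$ and $0<\eta(s)<\infty$ for $s>0$. For each integer $j$, the function $x\mapsto\eta(j-x_1)$ is a recourse function, with $T=-we_1^\top$ and $h=-jw$.

Let $y^0$ be a basic optimal solution of the linear relaxation for $s=1$, and let $\tau\ge0$ be its value. The vector $\kappa y^0$ is integral. Hence $\kappa\tau\in\mathbb Z$, and for $s\ge0$,
$$
\eta(s)\ge\tau s,\qquad\eta(s+\kappa)\le\eta(s)+\kappa\tau.
$$
Along each residue class modulo $\kappa$, the sequence $\eta(s)-\tau s$ is nonincreasing and takes values in $\frac1\kappa\mathbb Z_+$. It is therefore eventually constant. Choose $s_0\ge1$ such that $\eta(s+\kappa)=\eta(s)+\kappa\tau$ for all $s\ge s_0$.

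Put $l_0:=s_0+k$ and define
$$
F(t):=\sum_{l=l_0}^{l_0+\kappa-1}\ \sum_{j=1}^{l}\eta(j-t).
$$
For $0\le t\le k$, the inner sum telescopes to give $F(t)-F(t+1)=\sum_l\eta(l-t)$. Thus, for $1\le t\le k$,
$$
F(t-1)-2F(t)+F(t+1)=\eta(l_0+\kappa-t)-\eta(l_0-t)=\kappa\tau.
$$
Consequently, $F(t)=\alpha t^2+\alpha't+\alpha''$ on $\{0,\dots,k\}$, with $\alpha=\kappa\tau/2\ge0$.

*Step 3: The instance.*

Take one scenario for each term of $F(x_1)$. Add scenarios whose sum is $\alpha k^2\psi(x)-\alpha x_2-\alpha'x_1$ up to a constant, which is possible by Step 1. Up to a constant, the total objective is
$$
\alpha\big(x_1^2-x_2+k^2\psi(x)\big).
$$
This is nonnegative on $X$ and zero at $z_0,\dots,z_k$. All these points are therefore optimal.

Let $V$ be exact. For $j\in[k]$, let $g_j\in V$ be the optimal regularizer of a scenario with recourse function $\eta(j-x_1)$. By (3) and $\eta(j-k)=0$,
$$
g_j(z_k)-g_j(z_t)=\eta(j-t),\qquad j\in[k],\quad0\le t\le k-1.
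$$
The right-hand sides form a triangular matrix with diagonal entries $\eta(1)>0$. Hence $g_1,\dots,g_k$ are linearly independent. $\Box$

### A.8. Proof of Proposition 1

Let $X=[0,1]\times\{0\}^{d-1}$ and $\zeta(t):=\operatorname{dist}(t,2\mathbb Z)$. For $a,h\ge0$ and $x\in X$,
$$
\zeta(ax_1+h)=\min\{y_2+y_3:\ 2y_1+y_2-y_3=ax_1+h,\ y\ge0,\ y_1\in\mathbb Z\}.
$$
Pad this problem with $m-1$ equations that fix new variables at zero, and with zero columns. Its matrix then lies in $\mathcal W_\omega$.

Since $\zeta(t)+\zeta(t+1)=1$, every point of $X$ is optimal for the two scenarios with parameters $(a,h)$ and $(a,h+1)$. By (3), an exact space contains a function that equals $\zeta(ax_1+h)$ on $X$ up to a constant.

Take $h=0$ and $a\in[\Delta]$. The function for $a=1$ is nonconstant. For $a\ge2$, the function has a kink at $1/a$, where all functions with smaller $a$ are differentiable. These $\Delta$ functions are therefore independent modulo constants.

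For the second statement, take $a=1$ and $h\in(0,1)$. The only kink in $(0,1)$ is at $1-h$, so these infinitely many functions are independent modulo constants. $\Box$

### A.9. Proof of Corollary 1

By Cramer's rule, $\kappa$ divides $\Lambda(m!\,\omega^m)$. Theorem 1 then gives the upper bound.

For the lower bound, let $\beta\ge2$ be an integer and put $\rho(z):=\sum_{j=1}^m\beta^{j-1}z_j$. For $1\le p<\beta^m$, let $W(\beta,p)$ have the following columns, padded with zero columns:

- the $m-1$ vectors $\beta e_j-e_{j+1}$, and the negative of their sum;
- the vector of base-$\beta$ digits of $p$, on which $\rho$ takes the value $p$;
- the vector $-e_1$.

The vectors $\beta e_j-e_{j+1}$, together with $e_1$, form a lattice basis of $\mathbb Z^m$. Hence the nonnegative integer combinations of the first group of columns form the lattice $\mathbb Z^m\cap\ker\rho$. Since $p\mathbb Z_+-\mathbb Z_+=\mathbb Z$, the matrix $W(\beta,p)\in\mathcal W_\beta$ has complete integer recourse.

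The vectors $\beta e_j-e_{j+1}$ and the digit vector form a basis $B$ with $B\mathbb Z^m=\{z\in\mathbb Z^m:p\mid\rho(z)\}$. As $\rho(e_1)=1$, the integer $p$ divides $\kappa(W(\beta,p))$.

Suppose that $\omega\ge3m$, and take $\beta:=\lfloor\omega/m\rfloor$. Then $\Delta\ge m\beta$, so Theorem 2 applies to the family of all $W(\beta,p)$, with $\beta$ in place of $\omega$. It gives
$$
M(\mathcal W_\omega,\Delta)+1\ge\sqrt{\Lambda(\beta^m-1)}=\exp(\Omega(\omega^m)).
$$
Proposition 1 gives $M(\mathcal W_\omega,\Delta)\ge\Delta\ge2$, and the two bounds together prove the claim. If $\omega<3m$, Proposition 1 alone suffices. $\Box$

### A.10. Proof of Theorem 3

Put $G:=\omega^{m-1}\Delta\ge2$, so that $H=m!\,G$.

**Upper bound.** We first show that
$$
\kappa(E_t)\ \text{ divides }\ \kappa\Lambda(d!H^d)\qquad\text{for every nonzero }t\ge0. \tag{8}
$$
Bounds of this kind, independent of the number of scenarios, appear in Brand et al. (2021).

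Fix a basis of $E_t$ and an integral right-hand side $(h'_i)_i$, and let $(x,(y_i)_i)$ be the basic solution. For each $i$, the basic columns belonging to $y_i$ are independent columns of $W_i$. Extend them to a basis $B_i$ of $W_i$. Then $x$ satisfies two kinds of equations:

- $x_j=0$ for each nonbasic first-stage variable;
- $[\operatorname{adj}(B_i)(h'_i-T_ix)]_l=0$ for each column $l$ added in forming $B_i$.

Any solution of these equations extends to a solution supported on the chosen basis of $E_t$, so they determine $x$ uniquely. They have integral data and coefficients of absolute value at most $H$. By Cramer's rule, $\Lambda(d!H^d)x$ is integral. Solving for $y_i$ with $B_i$ proves (8).

Now let $d_1=d$. Apply Lemma 2 to $R=\mathbb Z^d$, with $k=D^d$. The resulting vectors have at most $\nu':=(d+1)(2D)^d+1$ nonzero entries. By (8), Lemma 3 applies to all of them with $\delta=1$ and the common period
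$$
P:=\sigma(\nu')\,\kappa\,\Lambda(d!H^d).
$$
Average the resulting functions and drop the additional scenarios, as in A.6. This gives functions satisfying (2), each of which is linear plus $P$-periodic. The $P^d$ residue classes modulo $P$ therefore form an exact partition. Since $\log\kappa=O(\omega^m)=O(G)$, we have $\log P=O(G^d)$.

**Lower bound.** Let $\mathcal S$ be the set of primes $p$ with $G<p<G^d$. It is nonempty by Bertrand's postulate, and Chebyshev's estimates give $\sum_{p\in\mathcal S}\log p=\Omega(G^d)$. Consider a partition of $\mathbb Z^d$ into $K<\prod_{p\in\mathcal S}p$ cells. We construct an instance for which no regularizers that are affine on each cell attain $v^*$.

*Step 1: Available scenarios.* Use the matrix $W(\omega,1)$ from A.9, with cost $1$ on the digit column $e_1$ and on $-e_1$, and cost $0$ elsewhere. Its integer value function is $|\rho(\cdot)|$. By base-$\omega$ expansion with an unrestricted leading digit, each integer of absolute value at most $G$ equals $\rho(z)$ for an integral $z$ with $\|z\|\le\Delta$. Hence $|a^\top x-h|$ is an admissible recourse function for all integral $a,h$ with $\|a\|\le G$.

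Let $v:=(1,G,\dots,G^{d-1})$. For $p\in\mathcal S$, let $a^p\in\mathbb Z^d$ be the vector of base-$G$ digits of $p$. Then $(a^p)^\top v=p$ and $0<a^p_1<p$.

*Step 2: Two points in one cell.* Choose a finite set $\mathcal D=-\mathcal D$ of nonzero integer vectors that contains $v$ and a linear basis of each hyperplane $(a^p)^\perp$. Choose an integer $t_0$ so large that, for all $s\in[K]$ and $p\in\mathcal S$,
$$
\frac{sa^p_1}{p}v\in\operatorname{conv}\{\pm t_0v\},\qquad\frac{sa^p_1}{p}v-se_1\in\operatorname{conv}\{t_0u:\ u\in\mathcal D\cap(a^p)^\perp\}. \tag{9}
$$
This is possible because the second vector is orthogonal to $a^p$.

Say that $x\in\mathbb Z^d$ *fails* for $u\in\mathcal D$ if no point $x+tu$ with integer $t\ge t_0$ lies in the cell of $x$. Call $x$ *good* if it fails for no $u\in\mathcal D$. On each progression $x+\mathbb Zu$, each cell has at most $t_0$ points that fail for $u$.

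Let $U\to\infty$ with all other quantities fixed. The cube $\{0,\dots,U\}^d$ meets $O(U^{d-1})$ of these progressions, so it contains $O(U^{d-1})$ points that are not good. It also contains $\Omega(U^d)$ disjoint runs of $K+1$ consecutive points in direction $e_1$. Some run therefore consists of good points.

Two points of this run, $x$ and $x'=x+se_1$ with $s\in[K]$, lie in the same cell $\mathcal P$. By the bound on $K$, some $p\in\mathcal S$ does not divide $s$.

*Step 3: The gap.* The line $x+\mathbb Rv$ meets the hyperplane $x'+(a^p)^\perp$ in the single point
$$
\bar x:=x+\frac{sa^p_1}{p}v,
$$
whose first coordinate is not an integer. Since $x$ and $x'$ are good, (9) shows that $\bar x$ is a convex combination of points of $\mathcal P$ on the line, and also of points of $\mathcal P$ on the hyperplane.

Let $X$ be the set of integer points of a box containing the finitely many points used. Take the $d$ scenarios
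$$
f_j(z):=|(e_{j+1}-Ge_j)^\top(z-x)|\quad(j<d),\qquad f_d(z):=|(a^p)^\top(z-x')|.
$$
The first $d-1$ vanish simultaneously exactly on the line, and the last vanishes exactly on the hyperplane. They are integer-valued on $X$, so $v^*\ge1$.

Suppose that $\sum_jg_j=0$ on $X$ and that each $g_j$ agrees with an affine function $\ell_j$ on $\mathcal P\cap X$. Averaging over the points on the line for $j<d$, and over the points on the hyperplane for $j=d$, gives
$$
\min_{z\in X}\{f_j(z)+g_j(z)\}\le\ell_j(\bar x).
$$
The affine function $\sum_j\ell_j$ vanishes on $\mathcal P\cap X$, and hence at $\bar x$. The dual bound is thus at most $0<v^*$. This proves the lower bound.

Finally, suppose that the partition has any finite number of cells, each the set of integer points of a convex set. The point $x+e_1$ in Step 2 is then good and lies in the cell of $x$, so we may take $s=1$. Step 3 applies with any $p\in\mathcal S$, and the partition is not exact. $\Box$
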